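# On the Learning Dynamics of Linear Autoencoders: Plain SGD Recovers the Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear autoencoder learns the principal subspace of its data. Its loss is invariant under every invertible change of the code, so recovering the principal directions themselves is commonly thought to require a regularizer, a modified loss, or a modified update. We prove that unmodified stochastic gradient descent (SGD) suffices. In *Phase I*, from almost every initialization, SGD finds the principal subspace. In *Phase II*, the decoder keeps oscillating while the encoder is nearly still, and the accumulated oscillation overwrites the initialization. For Gaussian, elliptical, or independent-score data with distinct leading variances, the singular vectors of the decoder converge to the ordered principal directions. The result concerns the discrete algorithm. It holds for a constant step size up to nearly the stability limit, and for all time under slowly decaying step sizes. For general data we bound the error by a fourth-moment quantity, and we show that this quantity must vanish for recovery in the spiked covariance model. We also show that constant-step SGD anneals itself: its cumulative excess loss grows like $\sqrt t$, with an explicit constant that does not depend on the step size.

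## 1 Introduction

The linear autoencoder is the basic model of representation learning. Its minimizers project onto the principal subspace of the data [3, 6]. However, multiplying the decoder by an invertible matrix and the encoder by its inverse leaves the loss unchanged. The loss therefore does not single out the individual principal directions.

Plaut [19] nevertheless claimed that these directions are the left singular vectors of a trained decoder. Kunin et al. [13] observed that the symmetry rules this out as a property of minimizers. They attributed Plaut's experiments to weight decay, and proved the claim for the regularized loss. Since then, the unregularized problem has generally been treated as unidentifiable [4, 20, 25]. But the symmetry argument describes the set of minimizers, and does not say which of them SGD selects. This leaves a question:

> *Does plain SGD on the unregularized reconstruction loss identify the individual principal components?*

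We approach it through an idea from the study of label noise. For a two-layer linear network, Zhang et al. [23] express the change in the imbalance between the layers exactly, as a difference of accumulated squared increments. When one layer oscillates much more than the other, its oscillation drives the slow evolution of the weights.

An autoencoder has no label noise, but the part of the input that it discards plays the same role. At a minimizer this residual moves only the decoder. For Gaussian data, the resulting oscillation along each principal direction is proportional to the variance of that direction.

**Our Contributions.** We answer the question affirmatively under a fourth-moment condition, and show that such a condition is needed.

• *Theoretical analysis.* We establish two phases.

- **Phase I.** SGD reaches the principal subspace and stays close to it, while the decoder grows at a controlled rate (Theorem 4.2).
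- **Phase II.** The decoder aligns with the individual principal directions (Theorem 4.3).

For example, take Gaussian data with covariance eigenpairs $(\lambda_i,u_i)$, code dimension $k$, batch size one, and a small constant step size $\eta$. With high probability, the decoder $A_t$ satisfies

$$
A_tA_t^\top=\eta\sqrt{2t\sum_{j>k}\lambda_j}\;\sum_{i\le k}\sqrt{\lambda_i}\,u_iu_i^\top+O\big(\mathrm{polylog}(1/\eta)\big)
$$

simultaneously for all $t\le\eta^{-4}/\mathrm{polylog}(1/\eta)$. The main term grows to nearly $1/\eta$ and does not depend on the initialization.

• *Extension.* We give two distributions with the same population loss, such that SGD recovers the principal directions for one and fails for the other (Theorem 5.1). We also determine the leading term of the cumulative excess loss (Theorem 5.2). This shows that our best recovery rate is tight for constant-step SGD, up to logarithms.

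## 2 Related Work

**Identifiable Autoencoders.** Known ways to recover individual components change the training problem. They use asymmetric updates [20, 22], nested dropout [21], a modified loss [17], weight decay [13], or non-uniform weight decay [4]. With vanishing initialization, gradient descent learns the components one after another, so they can be read from the early trajectory [11].

**Broken Conservation Laws.** Gradient flow conserves the imbalance between adjacent layers [9], and finite steps break this law [14]. Ziyin et al. [24] study equilibria at which the gradient noise of the layers is balanced.

The closest work is by Pashakhanloo and Zavatone-Veth [18]. They study the same autoencoder, show that its solution geometry permits no such equilibrium, and identify a directed drift in scale. The discovery of that drift is theirs. Our subject is the orientation that the decoder acquires from a generic start.

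**SGD near a Manifold of Minimizers.** Label noise induces a slow motion along the set of minimizers [5, 8]. Li, Wang and Arora [15], building on Katzenberger [12], describe this motion for general noise over $O(\eta^{-2})$ steps as $\eta\to0$.

*In comparison*, we follow the discrete iterates for nearly $\eta^{-4}$ steps, or forever under decaying steps, while they leave every compact set. To our knowledge, this is the first proof that unregularized SGD turns the singular vectors of the decoder into the principal directions.

## 3 Preliminaries

**Basic Notation and Setup.** Matrix norms and inner products are Frobenius. We write $\mathrm{Sym}(W)=W+W^\top$, and $\mathrm{off}(W)$ for the off-diagonal part of $W$.

The input $x\in\mathbb R^d$ has second-moment matrix $\Sigma=\mathbb E xx^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $u_1,\dots,u_d$. Fix $1\le k<d$. The principal scores are $x_i=u_i^\top x$, and $z=(x_1,\dots,x_k)^\top$.

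The autoencoder is $x\mapsto AV^\top x$, with decoder $A\in\mathbb R^{d\times k}$ and encoder $V^\top\in\mathbb R^{k\times d}$. Its loss and excess loss are

$$
\mathcal L(A,V)=\tfrac12\mathbb E\|x-AV^\top x\|^2,\qquad \mathcal E=\mathcal L-\min\mathcal L .
$$

**Plain SGD.** At step $t$, let $X_t$ be the average of $xx^\top$ over $b\ge1$ fresh independent samples. With $R_t=(I-A_tV_t^\top)X_t$, the update is

$$
A_{t+1}=A_t+\eta_tR_tV_t,\qquad V_{t+1}=V_t+\eta_tR_t^\top A_t. \tag{1}
$$

We use step sizes $\eta_t=\eta_0(1+\eta_0^2t)^{-\kappa}$ with $0\le\kappa<1/2$. The case $\kappa=0$ is a constant step size. Define

$$
\tau_t=\sum_{s<t}\eta_s^2,\quad n_t=\eta_0^{-2}+t,\quad L_t=\log n_t,\quad \gamma_t=n_t^{-1/2},\quad g_t=\frac{\eta_t}{\gamma_t}=(1+\eta_0^2t)^{1/2-\kappa}.
$$

Constants in $O(\cdot)$ and $\asymp$ may depend on the data law, on $d,k,b,\kappa$, and on the initialization. They do not depend on $t$ or $\eta_0$. The notation $\tilde O(\cdot)$ also hides an absolute power of $L_t$. Finally, $\Delta$ denotes the increment from step $t$ to step $t+1$.

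## 4 Theoretical Analysis: The Learning Dynamics of Plain SGD

**Roadmap.** Section 4.1 gives the conditions and the basic identity. Section 4.2 controls the subspace and the scale of the decoder. Section 4.3 determines its orientation. The remaining proofs are in the appendices.

### 4.1 Setup and Overview: The Residual as Label Noise

The noise is described by the $k\times k$ matrices

$$
M_j=\tfrac1b\,\mathbb E[x_j^2\,zz^\top]\quad(j>k),\qquad M=\sum_{j>k}M_j,\qquad m_i=M_{ii}.
$$

We measure their departure from diagonality by

$$
\nu=\sum_{\mu}\Big\|\mathrm{off}\Big(\sum_{j>k:\ \lambda_j=\mu}M_j\Big)\Big\|,
$$

where $\mu$ ranges over the distinct values among $\lambda_{k+1},\dots,\lambda_d$.

**Condition 1.**

1. **(A1) Spectrum.** $\lambda_k>\lambda_{k+1}$ and $\lambda_d>0$.
2. **(A2) Noise.** $M\succ0$, and $\mathbb E e^{c\|x\|^2}<\infty$ for some $c>0$.
3. **(A3) Initialization.** Gradient flow on $\mathcal L$ from $(A_0,V_0)$ converges to a global minimizer.
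4. **(A4) Step size.** $\eta_0$ is sufficiently small, given the quantities on which constants may depend.
5. **(A5) Horizon.** We consider times $t<T:=\inf\{t:\eta_tg_t>L_t^{-p}\}$, where $p$ is a sufficiently large absolute constant.

**Remarks on Condition 1.** Bah et al. [2] prove the following for two-layer linear networks with square loss and full-rank input second moments: gradient flow converges to a global minimizer from Lebesgue-almost every starting point. So A3 holds almost everywhere. It also holds at every global minimizer. The initialization need not be small or balanced.

For $\kappa=0$, A5 gives $T\asymp\eta_0^{-4}/\log^{2p}(1/\eta_0)$. For $1/4<\kappa<1/2$, it gives $T=\infty$. The curvature in the encoder variables will be of order $g_t$, so A5 is the usual stability requirement up to logarithms.

We have $\nu=0$ whenever the law of the scores is invariant under coordinate sign changes. For independent centered scores, including centered Gaussian data, $\nu=0$ and

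$$
m_i=\frac{\lambda_i}{b}\sum_{j>k}\lambda_j .
$$

For centered elliptical data, $\nu=0$ and $m_i$ is again proportional to $\lambda_i$.

**Overview.**

| Phase | Behavior | Result |
|---|---|---|
| I | The subspace is learned, and the decoder stays well conditioned as it grows. | Theorem 4.2 |
| II | The singular vectors align with the principal directions. | Theorem 4.3, Corollary 4.4 |

Our starting point is the matrix form of the identity used in [23].

**Lemma 4.1 (Imbalance is accumulated oscillation).** *The matrix $Q=A^\top A-V^\top V$ satisfies*

$$
\Delta Q=(\Delta A)^\top\Delta A-(\Delta V)^\top\Delta V.
$$

**Proof.** By (1), both $A^\top\Delta A$ and $(\Delta V)^\top V$ equal $\eta_tA^\top RV$. The first-order terms therefore cancel. $\square$

At a minimizer, the residual is orthogonal to the columns of $A$. Hence $\Delta V=0$ for every sample, and only the decoder contributes to $\Delta Q$.

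### 4.2 Phase I: Finding the Subspace; Progressive Growth

**Theorem 4.2 (Subspace and scale).** *Suppose Condition 1 holds. There is $t_1=O(\eta_0^{-1}\log^2(1/\eta_0))$ such that the following holds with probability $1-O(\eta_0^2)$. The iterates are $O(1)$ up to time $t_1$. For all $t_1\le t<T$, we have $\mathcal E_t=\tilde O(\gamma_t)$, and all $k$ singular values of $A_t$ are $\asymp\sqrt{g_t}$.*

**Insights from Theorem 4.2.** At time $t_1$ the loss is already nearly optimal, while $g_{t_1}\approx1$. After that, the decoder grows and the encoder shrinks. The growth is comparable in all $k$ directions, which allows us to average over the oscillation.

### 4.3 Phase II: Alignment and Convergence

**Theorem 4.3 (The decoder selected by SGD).** *Suppose Condition 1 holds. With probability $1-O(\eta_0^2)$, for all $t<T$,*

$$
\Big\|A_tA_t^\top-\sqrt{2\tau_t}\sum_{i\le k}\sqrt{m_i}\,u_iu_i^\top\Big\|\le L_t^{q}+K_0\,\nu\sqrt{\tau_t}.
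$$

*Here $q$ is an absolute constant. The constant $K_0$ depends only on $\Sigma$, $k$, $\kappa$, $\|Q_0\|$, and upper and lower bounds on the eigenvalues of $M$.*

**Corollary 4.4 (Recovery of the principal components).** *Suppose also that $\nu=0$ and $m_1>\dots>m_k$. Let $s_i(t)$ and $\hat u_i(t)$ be the ordered singular values and left singular vectors of $A_t$. On the same event, for $t<T$ with $\tau_t\ge1$ and all $i\le k$,*

$$
\min_{\pm}\|\hat u_i(t)\pm u_i\|=\tilde O(\tau_t^{-1/2}),\qquad \frac{s_i(t)^4}{2\tau_t}=m_i+\tilde O(\tau_t^{-1/2}).
$$

*In particular:*

1. *If $1/4<\kappa<1/2$, each $\hat u_i(t)$ converges to $u_i$ up to sign as $t\to\infty$.*
2. *For large $t_\star$, the error after $t_\star$ steps of constant size $t_\star^{-1/4}\log^{-p}t_\star$ is $\tilde O(t_\star^{-1/4})$.*

**Proof.** Divide the bound of Theorem 4.3 by $\sqrt{2\tau_t}$. The resulting target matrix has simple nonzero eigenvalues $\sqrt{m_i}$. Apply Weyl's inequality and the Davis–Kahan theorem. Both schedules satisfy A5 at the stated times. $\square$

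**Insights from Theorem 4.3.** The corollary proves Plaut's claim without regularization for Gaussian, elliptical and independent-score data satisfying Condition 1 with $\lambda_1>\dots>\lambda_k$. A statement about singular vectors is the right form of recovery, because (1) commutes with rotations of the code.

Theorem 4.3 also covers sampling with replacement from a finite data set. In that case $\Sigma$ and $\nu$ are empirical quantities.

**Proof Sketch of Theorem 4.3.** Let $G_t=(u_i^\top A_tA_t^\top u_l)_{i,l\le k}$. For $j>k$, put

$$
D_j=\mathrm{diag}(\lambda_1-\lambda_j,\dots,\lambda_k-\lambda_j)\succ0.
$$

Averaging over the oscillation gives $G$ a drift of $\eta_t^2F(G)$ per step, where

$$
F(G)=\sum_{j>k}\mathrm{Sym}(D_j\Gamma_j),\qquad D_j\Gamma_jG+G\Gamma_jD_j=M_j. \tag{2}
$$

For $G\succ0$, each Lyapunov equation in (2) has a unique solution, and this solution is symmetric.

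The matrices $G$ and $D_j$ need not commute, so the dynamics do not split into scalar modes. Instead, we show that the growth of $\|G\|^2$ is fixed exactly, and that the diagonal entries alone account for at least that much growth. The off-diagonal part therefore cannot grow.

**Lemma 4.5 (Non-expansion toward diagonal solutions).** *Suppose every $M_j$ is diagonal with nonnegative entries. For every $G\succ0$,*

$$
\langle G,F(G)\rangle=\operatorname{tr}M,\qquad F(G)_{ii}\ge m_i/G_{ii}.
$$

*Consequently, for every diagonal $\bar G\succ0$,*

$$
\langle G-\bar G,\;F(G)-M\bar G^{-1}\rangle\le0 .
$$

**Proof.** The first identity follows by taking traces in the Lyapunov equations.

For the second, fix $j$ and set $\hat G=D_j^{-1/2}GD_j^{-1/2}$ and $\hat\Gamma=D_j^{1/2}\Gamma_jD_j^{1/2}$. Then $\hat\Gamma\hat G+\hat G\hat\Gamma=D_j^{-1}M_j$, so

$$
\hat\Gamma_{ii}=\sum_{l\le k}\frac{(M_j)_{ll}}{(D_j)_{ll}}\int_0^\infty\big[(e^{-s\hat G})_{il}\big]^2ds .
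$$

Keep only the term $l=i$. By the spectral theorem and Jensen's inequality, $(e^{-s\hat G})_{ii}\ge e^{-s\hat G_{ii}}$. Hence $\hat\Gamma_{ii}\ge (M_j)_{ii}/(2G_{ii})$. Since $\mathrm{Sym}(D_j\Gamma_j)_{ii}=2\hat\Gamma_{ii}$, summing over $j$ gives the second claim.

Together, the two claims bound the last inner product by

$$
\sum_im_i\Big(2-\frac{\bar G_{ii}}{G_{ii}}-\frac{G_{ii}}{\bar G_{ii}}\Big)\le0.\qquad\square
$$

Appendix C shows that all averaging errors together contribute only $\tilde O(1)$. Lemma 4.5 prevents them from being amplified.

## 5 Extension: Necessity and Self-Annealing

**The fourth-moment condition cannot be dropped.** When the trailing eigenvalues coincide, $\nu=0$ means exactly that $M$ is diagonal.

**Theorem 5.1 (Failure of recovery).** *Suppose Condition 1 holds, $\lambda_{k+1}=\dots=\lambda_d$, and $M$ is not diagonal. There are $c>0$ and an absolute constant $q'$ such that the following holds with probability $1-O(\eta_0^2)$. Whenever $2t<T$ and $\tau_t\ge L_t^{q'}$, there is $s\in[t,2t]$ at which the left singular vectors of $A_s$, in any order and with any signs, are not all within distance $c$ of $u_1,\dots,u_k$.*

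Consider this spiked model with distinct leading eigenvalues, distinct $m_i$, and $1/4<\kappa<1/2$. By Theorems 4.3 and 5.1, the singular vectors converge to the principal directions, in some order, if and only if $M$ is diagonal.

For an example, take $d=3$, $k=2$, $b=1$, and independent uniform signs $\epsilon_1,\epsilon_2,\epsilon_3$. Let

$$
x=\big(3\epsilon_1,\ 2\epsilon_2,\ \epsilon_3\sqrt{1+\epsilon_1\epsilon_2/2}\big),\qquad\text{so that}\qquad \Sigma=\mathrm{diag}(9,4,1),\quad M=\begin{pmatrix}9&3\\3&4\end{pmatrix}.
$$

SGD fails on this distribution and succeeds on $\mathcal N(0,\Sigma)$, although the two population losses are identical. No analysis of the population loss alone can therefore decide the question.

**Constant-step SGD anneals itself.** One would usually expect the excess loss to level off at order $\eta_0$. Here its time average keeps decreasing.

**Theorem 5.2 (Cumulative excess loss).** *Suppose Condition 1 holds, $\nu=0$ and $\kappa=0$. With probability $1-O(\eta_0^2)$, for all $t<T$,*

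$$
\sum_{s<t}\mathcal E_s=\sqrt{t/8}\;\operatorname{tr}M^{1/2}+\tilde O(1/\eta_0).
$$

*Moreover, suppose $2t<T$ and $\tau_t\ge L_t^{q'}$. Then the largest principal angle between the column space of $A_s$ and the principal subspace has root mean square $\asymp t^{-1/4}$ over $s\in[t,2t)$.*

The column space of the decoder moves with effective step size $\eta_0G_t^{-1}\approx(2tM)^{-1/2}$. This resembles full-matrix AdaGrad [10] and the automatic rate tuning of normalized networks [1]. The second assertion shows that the exponent $1/4$ in Corollary 4.4 cannot be improved uniformly over such a window.

## 6 Conclusion and Outlook

The oscillation of the decoder makes a linear autoencoder identifiable up to rotation of the code whenever $\nu=0$. For standard data models, the selected decoder displays the ordered principal components.

Our results concern what plain SGD does. They do not make it a competitive PCA method, since the statistical rate is $t^{-1/2}$. We have not tracked how the constants depend on the dimension, and we report no experiments. The limiting decoder when $\nu>0$, and the dynamics beyond the stability horizon, remain open.

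## Appendix A. Preliminaries

### A.1 Additional notations

We work in the basis $u_1,\dots,u_d$, so that $\Sigma=\mathrm{diag}(\Lambda,\Lambda_\perp)$. Block indices $1$ and $2$ refer to the first $k$ and last $d-k$ coordinates. We usually drop the time index; in particular, $\eta$ means $\eta_t$. The symbol $\mathbb E_t$ denotes expectation given the history before $X_t$ is drawn.

A quantity is $o(1)$ if it tends to zero as $\eta_0\to0$, uniformly in $t<T$. No exponent hidden in $\tilde O$ below depends on $p$. We fix $p$ larger than these exponents, so that $\tilde O(\eta g)=o(1)$.

The definitions give, for $t<T$,

$$
g\ge1,\qquad \eta=g\gamma,\qquad \eta^2\le\gamma,\qquad \sum_{s<t}\gamma_s^2\le L_t, \tag{3}
$$

$$
\Delta g=(\tfrac12-\kappa)\frac{\eta^2}{g}+O(\eta\gamma^3),\qquad \tau_t=\frac{g_t^2}{1-2\kappa}+O(1). \tag{4}
$$

Also $\eta_0/g_t\le n_t^{\kappa-1/2}$, so $\tilde O(\eta_0/g_t)=o(1)$.

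**Truncation.** By A2, $\Pr(\|X_t\|>L_t^2)\le n_t^{-100}$ for small $\eta_0$. Replace $X_t$ by zero on this event. With probability $1-O(\eta_0^2)$, the entire trajectory is unchanged.

The first two moments of $X_t$ change by $O(n_t^{-50})$. Since $g_t\le\sqrt{n_t}$, this change is absorbed by the error term of every conditional expectation below. We may therefore use $\|X_t\|=\tilde O(1)$ together with the original moments. These satisfy $\mathbb E X=\Sigma$, and the column of $X_{12}$ belonging to coordinate $j>k$ has second-moment matrix $M_j$.

**Concentration.** Suppose adapted increments satisfy $\|\xi_s\|=\tilde O(c_s)$ for deterministic $c_s$. Apply Azuma's inequality entrywise, with failure probability $n_t^{-2}$ at time $t$. Since $\sum_tn_t^{-2}=O(\eta_0^2)$, with probability $1-O(\eta_0^2)$,

$$
\Big\|\sum_{s<t}(\xi_s-\mathbb E_s\xi_s)\Big\|=\tilde O\Big(\big(\textstyle\sum_{s<t}c_s^2\big)^{1/2}\Big)\quad\text{for all }t. \tag{5}
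$$

We use (5) for finitely many sequences. Each is stopped at the first time that the bounds used to control its increments fail.

### A.2 Preliminary lemmas

Let $\Theta=AV^\top$. When the top $k\times k$ blocks $B$ of $A$ and $C$ of $V$ are invertible, write

$$
A=\begin{pmatrix}I\\ \alpha\end{pmatrix}B,\qquad V=\begin{pmatrix}I\\ \beta\end{pmatrix}C,\qquad S=BC^\top=I+E .
$$

Then $G=BB^\top$, and we put $H=CC^\top=S^\top G^{-1}S$. Moreover,

$$
I-\Theta=\begin{pmatrix}-E&-S\beta^\top\\-\alpha S&I-\alpha S\beta^\top\end{pmatrix}. \tag{6}
$$

Define $r=\|\alpha\|+\|\beta\|+\|E\|$ and

$$
\phi=\begin{pmatrix}I&\alpha^\top\end{pmatrix}(I-\Theta),\qquad \psi=(I-\Theta)\Sigma\begin{pmatrix}I\\ \beta\end{pmatrix}.
$$

In these terms,

$$
\nabla_A\mathcal L=-\psi C,\qquad \nabla_V\mathcal L=-\Sigma\phi^\top B,\qquad \Delta V=\eta X\phi^\top B. \tag{7}
$$

For $j>k$, let $\alpha_j^\top$ be the row of $\alpha$ belonging to coordinate $j$.

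**Lemma A.1 (Local geometry).** *There is $\delta\in(0,1/2]$, depending only on $\Sigma$ and $k$, such that $\mathcal E\le\delta$ implies that $B$ and $C$ are invertible and that the following hold.*

1. *$\mathcal E\asymp r^2\asymp\|\phi\|^2+\|\psi\|^2$.*
2. *$\|E\|+\|\alpha-\beta\|=O(\|\phi\|+r^2)$.*
3. *$2\mathcal E=\sum_{j>k}\alpha_j^\top D_j\alpha_j+O(\|\phi\|^2+r^3)$.*
4. *With $N=B^\top B$, which has the same spectrum as $G$,*

$$
N-2N^{-1}\preceq Q\preceq2N-\tfrac12N^{-1},\qquad \tfrac12N^{-1}\preceq C^\top C\preceq2N^{-1},\qquad CQC^\top\preceq2I.
$$

**Proof.** As a function of $\Theta$, the loss is coercive. By A1 and the Eckart–Young theorem, its unique minimizer among matrices of rank at most $k$ is $\mathrm{diag}(I,0)$. This set of matrices is closed. Hence small $\delta$ forces $\Theta$ to be close to the minimizer, so $S$ is invertible and $r$ is as small as we wish.

Expanding with (6) gives

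$$
2\mathcal E=\|E\Lambda^{1/2}\|^2+\|\Lambda_\perp^{1/2}(\alpha-\beta)\|^2+\sum_{j>k}\alpha_j^\top D_j\alpha_j+O(r^3),
$$

$$
\phi=\begin{pmatrix}-E&(\alpha-\beta)^\top\end{pmatrix}+O(r^2),\qquad \psi=\begin{pmatrix}-E\Lambda\\ \Lambda_\perp\beta-\alpha\Lambda\end{pmatrix}+O(r^2).
$$

Since every $D_j\succ0$, the quadratic form is positive definite, and the linear part of $(E,\alpha,\beta)\mapsto(\phi,\psi)$ is injective. This proves claims 1–3.

Claim 4 follows for small $r$ from $C^\top=B^{-1}S$ and the identities

$$
A^\top A=B^\top(I+\alpha^\top\alpha)B,\qquad V^\top V=C^\top(I+\beta^\top\beta)C,\qquad CA^\top AC^\top=S^\top(I+\alpha^\top\alpha)S.\qquad\square
$$

## Appendix B. Phase I: Finding the Subspace and Progressive Growth

### B.1 Step 1: Entering the neighborhood of the minimizers

By A3, gradient flow has $\mathcal E\le\delta/4$ at some finite time $s_0$. Set $t_0=\lceil s_0/\eta_0\rceil$.

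The gradient is bounded and Lipschitz on a unit neighborhood of the flow path. For $t\le t_0$, we have $\eta_t=\eta_0(1+O(\eta_0))$. Until SGD leaves this neighborhood, (5) bounds its accumulated noise by $\tilde O(\sqrt{\eta_0})$. The discrete Grönwall inequality then keeps SGD within $\tilde O(\sqrt{\eta_0})$ of the flow up to time $t_0$.

Thus, with probability $1-O(\eta_0^2)$, the iterates are bounded up to $t_0$, and

$$
g_{t_0}^2\mathcal E_{t_0}\le\delta/2,\qquad Q_{t_0}=Q_0+o(1).
$$

The second statement uses Lemma 4.1. We condition on such a history, and set $t_1=t_0+\lceil\eta_0^{-1}\log^2(1/\eta_0)\rceil$.

Let $K$ be a constant, to be chosen in Step 3. Let $\zeta$ be the minimum of $T$ and the first $t\ge t_0$ at which one of the following fails:

$$
g_t^2\mathcal E_t\le\delta,\qquad (g_t/K)I\preceq G_t\preceq Kg_tI. \tag{8}
$$

Implicit constants may depend on $K$ unless we say otherwise.

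### B.2 Step 2: Bounding the excess loss

**Lemma B.1.** *With probability $1-O(\eta_0^2)$, for all $t_0\le t\le\zeta$ with $t<T$,*

$$
g_t^2\mathcal E_t<\delta,\qquad \sum_{s=t_0}^{t-1}\eta_sg_s\|\phi_s\|^2=\tilde O(1).
$$

*If also $t\ge t_1$, then $\mathcal E_t=\tilde O(\gamma_t)$.*

**Proof.** Let $t<\zeta$ and put $w=\mathcal E+g^2\|\phi\|^2$. By (8) and Lemma A.1, $w=O(1)$. The singular values of $B$ are $\asymp g^{1/2}$, and those of $C$ are $\asymp g^{-1/2}$.

*One-step estimates.* By (1) and (7),

$$
\|\Delta A\|=\tilde O(\eta g^{-1/2}),\qquad \|\Delta V\|=\tilde O(\eta g^{1/2}\|\phi\|). \tag{9}
$$

Lemma A.1 and $g\ge1$ also give

$$
\eta\|\nabla\mathcal L\|^2\asymp\gamma\big(\|\psi\|^2+g^2\|\phi\|^2\big)\asymp\gamma w.
$$

The loss is quadratic in $\Theta$, and $\Delta\Theta=\Delta A\,V^\top+A\,\Delta V^\top+\Delta A\,\Delta V^\top$. These three terms have sizes $\tilde O(\gamma)$, $\tilde O(\eta g\|\phi\|)$ and $\tilde O(\gamma\cdot\eta g\|\phi\|)$. Therefore

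$$
\Delta\mathcal E=\langle\nabla_A\mathcal L,\Delta A\rangle+\langle\nabla_V\mathcal L,\Delta V\rangle+\tilde O(\gamma^2+\eta^2g^2\|\phi\|^2).
$$

The sum of the two inner products has conditional mean $-\eta\|\nabla\mathcal L\|^2$. Their sizes are $\tilde O(\gamma\sqrt{\mathcal E})$ and $\tilde O(\gamma w)$. Further, $\eta^2g^2\|\phi\|^2\le(\eta g)\gamma w$, and $\tilde O(\eta g)=o(1)$.

Hence there are a constant $c\in(0,1]$ and a fixed power $\ell_t$ of $L_t$ such that

$$
\mathbb E_t\Delta\mathcal E\le-2c\gamma w+\ell\gamma^2,\qquad |\Delta\mathcal E|^2\le\ell\gamma^2(w+\gamma). \tag{10}
$$

*The summed bound.* Sum the first inequality in (10). The increments are $\tilde O(\gamma)$, so (3), (5) and $\mathcal E\ge0$ give $\sum\gamma_sw_s=\tilde O(1)$. Since $\eta g\|\phi\|^2\le\gamma w$, the summed bound follows.

*The pointwise bounds.* Put $h_t=\gamma_t\ell_t^2$, $Y_t=\mathcal E_t/h_t$ and $\xi=\Delta\mathcal E/h_t$. Since $h_t/h_{t+1}\le1+\gamma^2$ and $\mathcal E_{t+1}\le1$,

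$$
Y_{t+1}\le Y_t+\xi+\gamma/\ell^2.
$$

For small $\eta_0$, (10) gives $|\xi|\le1$ and

$$
\mathbb E_t\xi+\mathbb E_t\xi^2+\frac{\gamma}{\ell^2}\le-\frac{cw}{\ell^2}+\frac{3\gamma}{\ell}\le-c\gamma Y_t+c\gamma .
$$

Using $e^\xi\le1+\xi+\xi^2$, we obtain

$$
\mathbb E_te^{Y_{t+1}}\le\exp\big((1-c\gamma_t)Y_t+c\gamma_t\big)\qquad\text{on }\{t<\zeta\}.
$$

Let $U_t=\mathbb E[e^{Y_t}\mathbf 1_{t\le\zeta}]$. Jensen's inequality gives $U_{t+1}\le e^{c\gamma_t}U_t^{1-c\gamma_t}$. By induction,

$$
U_t\le\exp(1+\pi_tY_{t_0}),\qquad \pi_t=\exp\Big(-c\sum_{s=t_0}^{t-1}\gamma_s\Big).
$$

By Markov's inequality and a union bound, with probability $1-O(\eta_0^2)$,

$$
\mathcal E_t\le h_t(1+2L_t+\pi_tY_{t_0})\qquad\text{for all }t_0\le t\le\zeta .
$$

The sequence $g_t^2h_t$ changes by a factor $1+O(\gamma_t^2)$ per step, so $g_t^2h_t\pi_t$ is decreasing. For $t<T$ it follows that

$$
g_t^2\mathcal E_t\le\tilde O(\eta_tg_t)+g_{t_0}^2\mathcal E_{t_0}<\delta.
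$$

Finally, $Y_{t_0}=O(1/\eta_0)$, while $\pi_t\le\exp(-\tfrac c2\log^2(1/\eta_0))$ for $t\ge t_1$. Thus $\pi_tY_{t_0}\le1$ for such $t$, and $\mathcal E_t=\tilde O(\gamma_t)$. $\square$

### B.3 Step 3: Bounding the scale

**Lemma B.2.** *If $K$ is a sufficiently large constant, then $\zeta=T$ with probability $1-O(\eta_0^2)$.*

**Proof.** Work on the event of Lemma B.1. The constants $c_1,K_1,\dots,K_4$ below depend only on $\|Q_0\|$, $k$, $\kappa$ and bounds on the spectrum of $M$. In particular, they do not depend on $K$.

By Lemma 4.1, (8) and (9), we have $\|\Delta Q\|=\tilde O(\eta^2/g)$ before $\zeta$. The total change of $Q$ between $t_0$ and $\min(t_1,\zeta)$ is therefore $o(1)$.

For $t_1\le t<\zeta$, we have $r=\tilde O(\sqrt\gamma)$. Hence

$$
\Delta A=\eta\left[\begin{pmatrix}0\\X_{21}\end{pmatrix}+\tilde O(\sqrt\gamma)\right]C,\qquad \|\Delta V\|^2=\frac{\eta^2}{g}\,\tilde O(\eta g).
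$$

Lemma 4.1 now gives

$$
\mathbb E_t\Delta Q=\eta^2C^\top MC+o(\eta^2/g). \tag{11}
$$

*Upper bound.* Using (11), $\|Q\|=O(g)$ and $CQC^\top\preceq2I$, we get

$$
\mathbb E_t\Delta\|Q\|^2\le\eta^2\big(4\operatorname{tr}M+o(1)\big).
$$

The increments of $\|Q\|^2$ are $\tilde O(\eta^2)$, and $\sum_{s<t}\eta_s^4\le\eta_0^2\tau_t$. By (5), the martingale part is $\tilde O(\eta_0g_t)=o(g_t^2)$. By (4), $\|Q_t\|\le K_1g_t$ for all $t_0\le t\le\zeta$ with $t<T$.

Lemma A.1 applies at all these times, including $t=\zeta$, by Lemma B.1. Its inequality $N-2N^{-1}\preceq Q$ gives $\lambda_{\max}(G_t)\le K_2g_t$, where $K_2=K_1+2$.

*Lower bound.* We now have

$$
C^\top MC\succeq\frac{\lambda_{\min}(M)}{2K_2g}I.
$$

Sum (11). By (4), $\sum_{s=t_1}^{t-1}\eta_s^2/g_s\ge g_t-g_{t_1}$. By (3) and (5), the martingale part is $\tilde O(\eta_0)=o(g_t)$. Hence

$$
Q_t\succeq(c_1g_t-K_3)I
$$

for some $c_1,K_3>0$. After increasing $K_3$, this also covers $t<t_1$.

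By Lemma A.1, $y=\lambda_{\min}(G_t)$ satisfies $2y-1/(2y)\ge c_1g_t-K_3$. If $c_1g_t\ge2K_3$, then $y\ge c_1g_t/4$. Otherwise $g_t\le 2K_3/c_1$, and $2y-1/(2y)\ge-K_3$ bounds $y$ away from zero. In both cases $y\ge g_t/K_4$.

Choose $K>\max(K_2,K_4)$, and then take $\eta_0$ small. Neither condition in (8) can fail before $T$. $\square$

Lemmas B.1 and B.2, together with $N\preceq A^\top A\preceq2N$, prove Theorem 4.2.

## Appendix C. Phase II: Alignment and Convergence

From now on, $t_1\le t<T$ and the bounds of Appendix B hold. Put

$$
e_t=\|\phi_t\|+\gamma_t,\qquad \varepsilon_t=\eta_t\sqrt{\gamma_t}\,e_t.
$$

By Lemma A.1,

$$
r=\tilde O(\sqrt\gamma),\qquad e=\tilde O(\sqrt\gamma),\qquad \|E\|+\|\alpha-\beta\|=\tilde O(e).
$$

The Cauchy–Schwarz inequality, Lemma B.1 and (3) give

$$
\sum_{s=t_1}^{t-1}\varepsilon_s\le\Big(\sum\eta_sg_s\|\phi_s\|^2\Big)^{1/2}\Big(\sum\gamma_s^2\Big)^{1/2}+\sum\gamma_s^2=\tilde O(1). \tag{12}
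$$

### C.1 Averaging the oscillation

We use a corrector, as is standard in stochastic approximation [7, 16]. The estimates must be uniform as $g$ grows.

**Lemma C.1 (Averaged drift).** *There is an adapted sequence of symmetric matrices $Z_t$ such that*

$$
\|Z-G\|=\tilde O(1/g),\qquad \|\Delta Z\|=\tilde O(\gamma),\qquad \mathbb E_t\Delta Z=\eta^2F(G)+\tilde O(\varepsilon).
$$

**Proof.** *The slow variable.* Let $J=G-H$. By (1),

$$
\Delta B=\eta(R_{11}+R_{12}\beta)C,\qquad \Delta C=\eta(R_{11}^\top+R_{21}^\top\alpha)B.
$$

The terms $\eta\,\mathrm{Sym}(R_{11})$ in $\Delta G$ and $\Delta H$ cancel, leaving

$$
\Delta J=\eta\,\mathrm{Sym}\big(R_{11}E^\top-R_{11}^\top E+R_{12}\beta S^\top-R_{21}^\top\alpha S\big)+\Delta B\,\Delta B^\top-\Delta C\,\Delta C^\top .
$$

By (6), the blocks $R_{11}$ and $R_{12}$ are $\tilde O(\sqrt\gamma)$, and $R_{21}$ is $\tilde O(1)$. Their conditional means are

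$$
\mathbb E_tR_{11}=-E\Lambda,\qquad \mathbb E_tR_{12}=-S\beta^\top\Lambda_\perp,\qquad \mathbb E_tR_{21}=-\alpha S\Lambda.
$$

Moreover, $\|\Delta B\|^2=\tilde O(\eta\gamma^2)$ and, by (9), $\|\Delta C\|^2=\tilde O(\eta\|\phi\|^2)$. Both are $\tilde O(\varepsilon)$.

Replacing $E$ by $0$ and $\beta$ by $\alpha$ in the conditional mean also costs $\tilde O(\varepsilon)$. Since $\Lambda\alpha^\top\alpha-\alpha^\top\Lambda_\perp\alpha=\sum_jD_j\alpha_j\alpha_j^\top$, we obtain

$$
\mathbb E_t\Delta J=\eta\sum_{j>k}\mathrm{Sym}(D_j\alpha_j\alpha_j^\top)+\tilde O(\varepsilon),\qquad \|\Delta J\|+\|\Delta G\|=\tilde O(\eta\sqrt\gamma). \tag{13}
$$

*The oscillating variable.* Since $\begin{pmatrix}-\alpha&I\end{pmatrix}A=0$, we have exactly

$$
\Delta\alpha=\begin{pmatrix}-\alpha&I\end{pmatrix}\Delta A\,(B+\Delta B)^{-1}=\eta\begin{pmatrix}-\alpha&I\end{pmatrix}XV(B+\Delta B)^{-1}.
$$

Here $CB^{-1}=S^\top G^{-1}$ and $\|\Delta B\,B^{-1}\|=\tilde O(\gamma^{3/2})$. Therefore

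$$
\Delta\alpha=\eta\big(X_{21}-\alpha X_{11}+X_{22}\beta-\alpha X_{12}\beta\big)S^\top G^{-1}+\tilde O(\gamma^{5/2}).
$$

Row by row, this gives $\|\Delta\alpha_j\|=\tilde O(\gamma)$ and

$$
\mathbb E_t\Delta\alpha_j=-\eta G^{-1}D_j\alpha_j+\tilde O(\gamma e),\qquad \mathbb E_t[\Delta\alpha_j\Delta\alpha_j^\top]=\eta^2G^{-1}M_jG^{-1}+\tilde O(\gamma^{5/2}).
$$

Hence $\|\Delta(\alpha_j\alpha_j^\top)\|=\tilde O(\gamma^{3/2})$, and

$$
\mathbb E_t\Delta(\alpha_j\alpha_j^\top)=-\eta\,\mathrm{Sym}(G^{-1}D_j\alpha_j\alpha_j^\top)+\eta^2G^{-1}M_jG^{-1}+\tilde O(\gamma^{3/2}e). \tag{14}
$$

*The corrector.* The matrix $G^{-1}D_j$ has positive eigenvalues. So for each symmetric $W$, there is a unique symmetric $\Gamma$ with $\mathrm{Sym}(G^{-1}D_j\Gamma)=W$. Define the linear map

$$
\mathcal P_{j,G}(W)=\mathrm{Sym}(D_j\Gamma).
$$

It depends smoothly on $G\succ0$ and is homogeneous of degree one in $G$. On the convex set $(g/2K)I\preceq G\preceq2KgI$, it therefore has norm $O(g)$ and is $O(1)$-Lipschitz in $G$. By (13), this set contains both $G_t$ and $G_{t+1}$. By (2),

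$$
F(G)=\sum_{j>k}\mathcal P_{j,G}(G^{-1}M_jG^{-1}).
$$

Let $\chi=\sum_j\mathcal P_{j,G}(\alpha_j\alpha_j^\top)$. Then $\|\chi\|=\tilde O(\eta)$ and $\|\Delta\chi\|=\tilde O(\eta\sqrt\gamma)$. The change of $G$ contributes only $\tilde O(\eta\gamma^{3/2})=\tilde O(\varepsilon)$ to $\Delta\chi$.

Apply $\mathcal P_{j,G}$ to (14), and use $g\gamma^{3/2}e=\varepsilon$. This gives

$$
\mathbb E_t\Delta\chi=-\eta\sum_{j>k}\mathrm{Sym}(D_j\alpha_j\alpha_j^\top)+\eta^2F(G)+\tilde O(\varepsilon).
$$

Set $Z=J+\chi$. Adding (13) gives the claimed drift. The other two claims follow from $\|H\|=O(1/g)$, $\eta\le1/g$ and $\eta\le\sqrt\gamma$. $\square$

### C.2 Proof of Theorem 4.3

The field $F$ is linear in the matrices $M_j$. It depends on them only through their sums over equal eigenvalues $\lambda_j$. Write $F=F^{\rm d}+F^{\rm o}$, where $F^{\rm d}$ uses their diagonal parts and $F^{\rm o}$ their off-diagonal parts. Both fields are homogeneous of degree $-1$ in $G$. Under (8),

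$$
\|F^{\rm d}(G)\|=O(1/g),\qquad \|F^{\rm o}(G)\|\le K'\nu/g,
$$

where $K'$ depends only on $K$, $k$ and $\Sigma$.

Let $M^{\rm d}=\mathrm{diag}(m_1,\dots,m_k)$, and define

$$
\bar G_t=g_t\Big(\frac{2M^{\rm d}}{1-2\kappa}\Big)^{1/2},\qquad \Xi_t=Z_t-\bar G_t,\qquad \rho_t=\sqrt{1+\|\Xi_t\|^2}.
$$

By (4), $\Delta\bar G=\eta^2M^{\rm d}\bar G^{-1}+O(\eta\gamma^3)$. In particular, $\|\Delta\Xi\|=\tilde O(\gamma)$.

The Hessian of $\Xi\mapsto\sqrt{1+\|\Xi\|^2}$ is at most the identity, so

$$
\Delta\rho\le\langle\Xi/\rho,\Delta\Xi\rangle+\tilde O(\gamma^2).
$$

Write $\Xi=(G-\bar G)+(Z-G)$. Applying Lemma 4.5 to $F^{\rm d}$ gives

$$
\big\langle\Xi,\;F^{\rm d}(G)-M^{\rm d}\bar G^{-1}\big\rangle\le\|Z-G\|\cdot O(1/g)=\tilde O(g^{-2}).
$$

Since $\rho\ge1$ and $\|\Xi/\rho\|\le1$, Lemma C.1 yields

$$
\mathbb E_t\Delta\rho\le\tilde O(\gamma^2+\varepsilon)+K'\nu\,\eta^2/g,\qquad |\Delta\rho|=\tilde O(\gamma).
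$$

Sum from $t_1$, where $\rho_{t_1}=\tilde O(1)$. By (3), (4), (5) and (12), with probability $1-O(\eta_0^2)$,

$$
\|G_t-\bar G_t\|\le\tilde O(1)+K_0\nu\sqrt{\tau_t}\qquad\text{for all }t_1\le t<T.
$$

Here $K_0$ depends only on $K'$ and $\kappa$, so it has the stated dependence.

By (4), $\bar G_t=(2\tau_tM^{\rm d})^{1/2}+O(1)$. Also,

$$
AA^\top=\begin{pmatrix}I\\ \alpha\end{pmatrix}G\begin{pmatrix}I&\alpha^\top\end{pmatrix}=\begin{pmatrix}G&0\\0&0\end{pmatrix}+\tilde O(g\sqrt\gamma),
$$

and $g\sqrt\gamma=\sqrt{\eta g}\le1$. This proves the theorem for $t\ge t_1$. For $t<t_1$, both $A_t$ and $\tau_t$ are $O(1)$. Finally, for small $\eta_0$, one more power of $L_t$ absorbs the multiplicative constants. $\square$

## Appendix D. Proofs for the Extension

Take $q'$ large enough that $\tau_t\ge L_t^{q'}$ makes each $\tilde O(1)$ term below $o(g_t)$. This condition also implies $t\ge\eta_0^{-2}\ge t_1$.

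### D.1 Proof of Theorem 5.1

All $D_j$ equal one matrix $D$. Choose $i\ne l$ with $M_{il}\ne0$. By changing the sign of $u_l$, we may assume $M_{il}>0$.

For diagonal $G$, equation (2) can be solved entrywise:

$$
F(G)_{il}=\frac{(D_{ii}+D_{ll})M_{il}}{D_{ii}G_{ll}+D_{ll}G_{ii}}>0.
$$

By homogeneity and compactness, there are $c_0,c'>0$ such that (8) and $\|\mathrm{off}(G)\|\le c'g$ imply $F(G)_{il}\ge c_0/g$. We may take $c'\le c_0/18$.

Suppose that $\|\mathrm{off}(G_s)\|\le c'g_s$ for all $s\in[t,2t]$. Lemma C.1, (5) and (12) give

$$
(G_{2t}-G_t)_{il}\ge c_0\sum_{s=t}^{2t-1}\frac{\eta_s^2}{g_s}-\tilde O(1)\ge\frac{c_0g_t}{3}-o(g_t).
$$

The last step uses $\eta_s^2/g_s=g_s/n_s$ and $n_s\le3t$. But the left side is at most $c'(g_t+g_{2t})\le3c'g_t\le c_0g_t/6$, a contradiction.

Thus $\|\mathrm{off}(G_s)\|>c'g_s$ for some $s\in[t,2t]$. If the left singular vectors of $A_s$ were within $c$ of a signed permutation of $u_1,\dots,u_k$, we would have $\|\mathrm{off}(G_s)\|=O(cg_s)$. A sufficiently small $c$ rules this out. $\square$

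### D.2 Proof of Theorem 5.2

Take traces in (13) and sum, using (5) and (12). Theorem 4.3 then gives

$$
2\eta_0\sum_{s=t_1}^{t-1}\sum_{j>k}\alpha_j(s)^\top D_j\alpha_j(s)=\operatorname{tr}G_t+\tilde O(1)=\eta_0\sqrt{2t}\,\operatorname{tr}M^{1/2}+\tilde O(1). \tag{15}
$$

By claim 3 of Lemma A.1, the inner sum equals $2\mathcal E_s+\tilde O(\sqrt{\gamma_s}\,e_s)$. By (12), the left side of (15) is therefore $4\eta_0\sum_{s=t_1}^{t-1}\mathcal E_s+\tilde O(1)$.

The steps before $t_1$ contribute $O(t_1)=\tilde O(1/\eta_0)$ to the cumulative excess loss. Dividing by $4\eta_0$ proves the first assertion for $t\ge t_1$. For $t<t_1$, both sides are $\tilde O(1/\eta_0)$.

For the second assertion, subtract (15) at time $t$ from (15) at time $2t$. Since every $D_j\succ0$,

$$
\sum_{s=t}^{2t-1}\|\alpha(s)\|^2\asymp\sqrt t.
$$

The nonzero singular values of $\alpha(s)$ are the tangents of the nonzero principal angles between the two subspaces. Since $\alpha(s)=o(1)$, the largest angle is $\asymp\|\alpha(s)\|$. Its root mean square over $[t,2t)$ is therefore $\asymp t^{-1/4}$. $\square$
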